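\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\bm{A}}
\newcommand{\I}{\bm{I}}
\newcommand{\M}{\bm{M}}
\newcommand{\W}{\bm{W}}
\newcommand{\h}{\bm{h}}
\newcommand{\q}{\bm{q}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}^n}
\newcommand{\Sph}{\mathbb{S}^{n-1}}

\title{A One-Comparison Proof of the Convergence Bound for Projected Gradient Descent with Least Squares and Back-Projection Objectives}
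\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected gradient descent (PGD) is a standard tool for solving linear inverse problems under a structural constraint. Tirer and Giryes bounded its error for both the least squares and the back-projection objectives, with a constant that is 1 for convex priors and 2 for all others. Their proof passes through an auxiliary projection onto a cone and imports three lemmas of Oymak, Recht and Soltanolkotabi. In this paper, we prove the full theorem from the definitions in a few lines. If an iterate violated the bound, then one explicit feasible point would be nearer to the gradient step than its projection is. The same difference of two squares gives both constants.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a linear inverse problem, one estimates a signal $\x_{gt}\in\R^n$ from measurements
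\begin{equation}
\y=\A\x_{gt}+\bm{e},
\end{equation}
where $\A\in\R^{m\times n}$ is known and $\bm{e}$ is noise. When $m<n$, as in compressed sensing and super-resolution, the data leave the signal undetermined. One therefore chooses a fidelity term $\ell$, a prior $s$ and a level $R$, and solves
\begin{equation}
\label{eq:problem}
\min_{\x}\ \ell(\x)\quad\text{s.t.}\quad s(\x)\le R .
\end{equation}
Two choices of $\ell$ are the least squares (LS) term and the back-projection (BP) term \cite{TG20},
\begin{equation}
\ell_{LS}(\x)\triangleq\tfrac12\|\y-\A\x\|_2^2,\qquad
\ell_{BP}(\x)\triangleq\tfrac12\|\A^\dagger(\y-\A\x)\|_2^2 .
\end{equation}
For the latter, $\A$ is taken to have full row rank and $\A^\dagger\triangleq\A^T(\A\A^T)^{-1}$.

Tirer and Giryes \cite{TG21} studied why projected gradient descent (PGD) solves \eqref{eq:problem} in fewer iterations with BP than with LS. Their main theorem \cite[Theorem~3.1]{TG21} is an error recursion that covers both objectives and extends a result of Oymak, Recht and Soltanolkotabi \cite{ORS} for LS. Its proof relies on Lemmas~16--18 of \cite{ORS}. These are a formula for the norm of the projection onto a closed cone, a translation rule for projections, and a comparison between the projection onto a set and the projection onto a cone that contains it. The comparison lemma carries the geometric content, including the factor of 2 that separates convex from non-convex priors.

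More direct arguments are known for related bounds. A factor of 2 is obtained by comparing the projected point with the reference signal and expanding the squares. This was done for iterative hard thresholding by Foucart \cite{Foucart}, for model-based sparsity by Bahmani, Boufounos and Raj \cite[Theorem~1]{BBR}, and for a single projection onto a general model set by Plan, Vershynin and Yudovina \cite[Section~8]{PVY}. That comparison alone does not give the factor of 1, and the difference matters because the factor multiplies the convergence rate (see \cite[Section~3.3]{BH}). For convex sets, the usual remedy is a second tool, the variational inequality of the projection \cite[Chapter~6]{Beck}, which is derived by moving along a feasible segment and passing to a limit.

\textbf{Contribution.}
We prove the theorem of \cite{TG21}, with both of its constants, by comparing the new iterate with a single explicit point. The theorem is stated in Section~\ref{sec:general}, and the whole proof is in Appendix~\ref{app:main}. It uses no lemma, no auxiliary projection, no variational inequality and no limit. For a non-convex prior our point is the reference signal, so in that case the idea is the one in \cite{Foucart,BBR,PVY}. What we add is the placement of the point at a distance read off from the bound to be proved, which lets the same line of algebra settle the convex case.

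\section{Preliminaries}
\label{sec:prelim}

Throughout, $\|\cdot\|_2$ is the Euclidean norm, $\Ball$ and $\Sph$ are its closed unit ball and unit sphere, $\|\cdot\|$ is the spectral norm, and $\I_n$ is the identity matrix. A cone is a set that is closed under multiplication by nonnegative scalars. It need not be convex.

\begin{definition}[see \cite{ORS,TG21}]
For a prior $s$ and a point $\x_*$, the \emph{descent set} is
\[
\cD_s(\x_*)\triangleq\{\h\in\R^n: s(\x_*+\h)\le s(\x_*)\},
\]
and the \emph{tangent cone} $\cC_s(\x_*)$ is the intersection of all closed cones that contain it.
\end{definition}

Let $\cK\triangleq\{\x\in\R^n:s(\x)\le R\}$ be the feasible set of \eqref{eq:problem}, and let $\cP_{\cK}(\z)$ stand for any point of $\cK$ that is nearest to $\z$. Such a point exists if $\cK$ is nonempty and $s$ is lower semi-continuous, since $\cK$ is then closed. With a step-size $\mu>0$, the PGD iteration is
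\begin{equation}
\label{eq:pgd}
\x_{t+1}=\cP_{\cK}(\z_t),\qquad \z_t\triangleq\x_t+\mu\W(\y-\A\x_t).
\end{equation}
The LS objective corresponds to $\W=\A^T$ and the BP objective to $\W=\A^\dagger$. Unless stated otherwise, $\W$ may be any $n\times m$ matrix.

\section{Bounding the PGD Convergence Rate}
\label{sec:rate}

Section~\ref{sec:warm} shows where the two constants come from on the real line. Section~\ref{sec:general} states the general theorem, and Section~\ref{sec:lsbp} recalls what it implies for LS and BP.

\subsection{Warm-Up: Projection on the Real Line}
\label{sec:warm}

Let $\cK\subseteq\R$ contain $0$, and let $r$ be a point of $\cK$ nearest to a number $p\ge0$. For every $\tau$,
\begin{equation}
\label{eq:scalar}
(p-r)^2-(p-\tau)^2=(r-\tau)(r+\tau-2p).
\end{equation}
If $r>2p$, then the feasible point $\tau=0$ makes this positive, which is impossible. If $\cK$ is an interval and $r>p$, then $\tau=p$ is feasible and does the same. Hence $r\le\kappa p$, with $\kappa=2$ in general and $\kappa=1$ for an interval. In both cases the test point is
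\[
\tau=(2-\kappa)p .
\]

\subsection{General Analysis}
\label{sec:general}

The following is Theorem~3.1 of \cite{TG21}. Proofs for this section are collected in Appendix~\ref{app:proofs}.

\begin{theorem}
\label{thm:main}
Suppose that $s:\R^n\to\R$ is lower semi-continuous and that $s(\x_*)=R$. Put $\kappa_s=1$ if $s$ is convex and $\kappa_s=2$ if it is not. With $\cC=\cC_s(\x_*)$, define
\begin{equation}
\label{eq:rhoxi}
\rho\triangleq\sup_{\bu,\bv\in\cC\cap\Ball}\bu^T(\I_n-\mu\W\A)\bv,\qquad
\xi\triangleq\sup_{\bv\in\cC\cap\Ball}\bv^T\W(\y-\A\x_*).
\end{equation}
Then every step of \eqref{eq:pgd} from a point $\x_t\in\cK$ satisfies
\begin{equation}
\label{eq:main}
\|\x_{t+1}-\x_*\|_2\le\kappa_s\rho\,\|\x_t-\x_*\|_2+\kappa_s\mu\,\xi .
\end{equation}
\end{theorem}

The condition $\x_t\in\cK$ is automatic for $t\ge1$. For $t=0$ it is left implicit in the statement in \cite{TG21} and used in the proof there. Appendix~\ref{app:sharp} shows that it cannot be dropped, and that neither value of $\kappa_s$ can be lowered.

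The proof carries out the warm-up on the line through $\x_*$ and $\x_{t+1}$. The direction of this line lies in $\cC$, so \eqref{eq:rhoxi} bounds the coordinate of $\z_t-\x_*$ along it. The component of $\z_t-\x_*$ orthogonal to the line cancels when two points of the line are compared. Thus only one direction of the cone is ever examined, and there is no need to project onto it.

\textbf{Remark.}
Convexity enters the proof only to place one point of the segment $[\x_*,\x_{t+1}]$ in $\cK$. Hence \eqref{eq:main} holds with the constant 1 whenever $\cK$ is star-shaped about $\x_*$, even if it is not convex. The proof also allows $s$ to take the value $+\infty$, so it covers indicator priors of closed sets.

\subsection{Comparing the Rates for LS and BP}
\label{sec:lsbp}

When $\kappa_s\rho<1$, the recursion \eqref{eq:main} gives linear convergence at rate $\kappa_s\rho$, up to an error of $\kappa_s\mu\xi/(1-\kappa_s\rho)$. For completeness, we include the resulting comparison of the two objectives. Both the statement and its proof are essentially those of \cite[Propositions~3.2--3.4]{TG21}, and neither is needed for Theorem~\ref{thm:main}.

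\begin{proposition}
\label{prop:compare}
Assume that $\A$ has full row rank and $\cC\ne\{\bm{0}\}$. Let $\rho_{LS}$ and $\rho_{BP}$ be the values of $\rho$ for $(\W,\mu)=(\A^T,\|\A\|^{-2})$ and $(\W,\mu)=(\A^\dagger,1)$, respectively. Then
\begin{equation}
\rho_{BP}=1-\inf_{\bu\in\cC\cap\Sph}\|(\A\A^T)^{-\frac12}\A\bu\|_2^2
\ \le\ 1-\inf_{\bu\in\cC\cap\Sph}\frac{\|\A\bu\|_2^2}{\|\A\|^2}=\rho_{LS}.
\end{equation}
\end{proposition}

\section{Conclusion}

We derived the PGD bound of Tirer and Giryes by applying the definition of a nearest point once, to a test point on the segment from the reference signal to the new iterate. This replaces the three projection lemmas behind the original proof. It also explains the two constants: for a general prior the test point has to stay at the reference signal, whereas for a convex prior it can move along the segment, which halves the bound.

\appendix

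\section{Proofs for Section~\ref{sec:rate}}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $b=\rho\|\x_t-\x_*\|_2+\mu\xi$, which is nonnegative because $\bm{0}\in\cC$. Suppose that \eqref{eq:main} fails, so that $\x_{t+1}=\x_*+r\bv$ with $\|\bv\|_2=1$ and $r>\kappa_s b$. As $s(\x_*)=R$, the cone $\cC$ contains $\cK-\x_*$, and hence both $\bv$ and $\x_t-\x_*$. By \eqref{eq:rhoxi},
\begin{equation}
p\triangleq\bv^T(\z_t-\x_*)=\bv^T(\I_n-\mu\W\A)(\x_t-\x_*)+\mu\,\bv^T\W(\y-\A\x_*)\le b .
\end{equation}
Put $\tau=(2-\kappa_s)b\in[0,r)$ and $\q=\x_*+\tau\bv$. Then $\q\in\cK$: if $\kappa_s=2$ it equals $\x_*$, and if $\kappa_s=1$ it lies between the points $\x_*$ and $\x_{t+1}$ of the convex set $\cK$. However,
\begin{equation}
\|\z_t-\x_{t+1}\|_2^2-\|\z_t-\q\|_2^2=(r-\tau)(r+\tau-2p)\ge(r-\tau)(r-\kappa_s b)>0 ,
\end{equation}
so $\x_{t+1}$ is not a point of $\cK$ nearest to $\z_t$, a contradiction. \qed

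\subsection{Proof of Proposition~\ref{prop:compare}}

For both objectives, $\M=\I_n-\mu\W\A$ is symmetric and positive semi-definite, so $2\bu^T\M\bv\le\bu^T\M\bu+\bv^T\M\bv$. The supremum that defines $\rho$ may therefore be restricted to $\bu=\bv$, and then, by scaling, to unit vectors. This gives the two equalities. The inequality follows from $(\A\A^T)^{-1}\succeq\|\A\|^{-2}\I_m$. \qed

\section{More Details on the Statement of Theorem~\ref{thm:main}}
\label{app:sharp}

In the examples below, $R=1$, $\mu=1$, $\x_*=\bm{0}$ and $\W=\A^T=\A^\dagger$, so each of them applies to both LS and BP.

\textbf{The constants are optimal.}
Take $n=m=1$, $\A=1$ and $y>1$. Then $z_t=y$ and $\rho=0$. For either of the following priors, $\cC=[0,\infty)$ and $\xi=y$. The convex prior $s(x)=1-x$ gives $x_{t+1}=y$, which is equality in \eqref{eq:main}. The prior $s(x)=1+|x(x-2)|$ gives $\cK=\{0,2\}$ and $x_{t+1}=2$. Letting $y\downarrow1$ rules out every constant smaller than 2.

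\textbf{The first step needs a condition on $\x_0$.}
Take $n=2$, $\A=2^{-1/2}(1\ \ 1)$, $y=0$, and the convex prior $s(a_1,a_2)=1+|a_2|$. Both $\cK$ and $\cC$ equal the first coordinate axis, so $\rho=1/2$ and $\xi=0$. The infeasible point $\x_0=(1,-1)^T$ lies in the null space of $\A$, and hence $\x_1=\cP_{\cK}(\x_0)=(1,0)^T$. The left-hand side of \eqref{eq:main} is then $1$, while the right-hand side is $1/\sqrt2$.

\end{document}
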